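\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Deterministic Polynomial-Time Regenerating Codes Near the Capacity of Heterogeneous Storage Systems with Repair Degrees at Least $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a heterogeneous Distributed Storage System (DSS) under functional repair is given by a cut-set formula. General methods for reaching it either use random coefficients or handle exponentially many rank conditions. In this work, we construct an explicit deterministic code that stores a $1-\eps$ fraction of the capacity of every $(n,k)$ heterogeneous DSS in which each repair uses at least $k$ helpers. Any $k$ nodes recover the file without error after any number of repairs. When all helpers send the same amount, the packet length, the public bookkeeping and the time for each operation are polynomial in $n$ and $1/\eps$. In particular, the whole tradeoff curve between storage and repair bandwidth of a homogeneous DSS is approached efficiently for all $k\le d<n$. For systems with fewer than $k$ helpers we obtain the same rate for $T$ repairs, with resources that are also polynomial in $T$.
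\end{abstract}

\section{Introduction}
A Distributed Storage System (DSS) has to keep a file alive for much longer than the life of any one of its nodes. The file is spread over $n$ nodes so that any $k$ of them can rebuild it. Each node holds $\alpha$ packets, and a failed node is replaced by a newcomer that downloads $\beta$ packets from each of $d\ge k$ helpers. Dimakis et al.\ \cite{dimakis} determined the tradeoff between storage and repair bandwidth under \emph{functional} repair, where the newcomer need not reproduce the lost data. The two ends of the curve are the Minimum Storage Regenerating (MSR) and Minimum Bandwidth Regenerating (MBR) points.

Real systems are seldom uniform. Ernvall et al.\ \cite{ernvall} allowed storage and downloads to vary. Benerjee and Gupta \cite{bg14} gave every node its own storage, its own repair degree and its own list of admissible helper sets, called surviving sets. They derived a capacity formula together with MSR and MBR points, and asked for efficient codes meeting these points. The formula was extended to unequal downloads in \cite{bg15}.

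Efficiency is a difficulty even for homogeneous systems. Random linear network coding \cite{ho06} is fast, but a repair may go wrong, and the obvious test for this examines all $\binom nk$ data collectors. The deterministic multicast algorithm of \cite{jaggi} takes time polynomial in the number of collectors. Wu \cite{wu} showed that one finite field suffices for an unbounded number of repairs, by choosing coefficients that satisfy exponentially many rank conditions. Explicit exact-repair codes exist at the two ends of the curve \cite{rsk,yebarg}, but exact repair cannot in general approach its interior \cite{tian}.

Explicit functional-repair codes are known for special parameters. These include minimum storage with $k=n-2$ \cite{hls}, the examples of \cite{hp}, and the case $k=d=n-1$ \cite{hollmann}. Recent work attains the curve with help-by-transfer repair when $d=n-1$ \cite{gaoshum} or when the code selects its helpers \cite{access}. Deterministic polynomial-time repair is obtained in \cite{msmr} at minimum storage for fixed $n-k$. To our knowledge, no deterministic polynomial-time code approaching the whole curve for general $(n,k,d)$ was known.

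In the present work, we give such a code for every heterogeneous DSS whose surviving sets have at least $k$ nodes. It loses an arbitrarily small fraction $\eps$ of the capacity and works for every infinite sequence of repairs. There are three ingredients.
\begin{enumerate}
\item Nodes evaluate and interpolate polynomials, and the symbols on a link are multiplied by different powers of a variable $z$. A count of roots shows that this loses at most one symbol per link, simultaneously for all collectors.
\item Every newcomer also receives a few evaluations of the file itself, with the smallest powers of $z$. For each nonzero file, only boundedly many past repairs then enter the count. Thus the loss does not grow with time.
\item A clock with finitely many states recycles the evaluation points.
\end{enumerate}

Several earlier ideas are related to ours. Ho et al.\ \cite{universal} use polynomial coefficients to obtain deterministic distributed network codes, of high complexity in general. Examining the lowest power of a variable is the method of isolation \cite{mvv,fgt}, and our classification of edges imitates complementary slackness for minimum-cost flows. The principle that passing to blocks and accepting a small loss can remove randomness appears in work based on subspace designs \cite{bcdz,cggrt}. The clock is a kind of bounded time-stamp system \cite{il}.

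\textit{Organization}: Section II describes the model and Section III states the results. Section IV proves the result on acyclic networks, and Section V builds on it to prove the main theorem. Section VI treats the tradeoff curve. Section VII concludes with the questions that remain.

\section{Model}
An $(n,k)$ heterogeneous DSS has nodes $U_1,\dots,U_n$. Node $U_i$ stores $\alpha_i\ge0$ packets. A data collector may contact any $k$ nodes. Nodes fail one at a time.

\begin{definition}[Surviving Set \cite{bg14}]
Each node $U_i$ has a nonempty family of nonempty sets $S\subseteq\{1,\dots,n\}\setminus\{i\}$, called its surviving sets. When $U_i$ is repaired from $S$, each helper $U_u$ with $u\in S$ sends $\beta_{u,i,S}\ge1$ packets. We write $d$ for the largest size of a surviving set.
\end{definition}

The numbers $\alpha_i$ and $\beta_{u,i,S}$ are integers unless stated otherwise. Both the failed node and the surviving set are chosen by an adversary who knows the code. The capacity of the system is \cite{bg14,bg15,ernvall}
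\begin{equation}
\C=\min\sum_{j=1}^k\min\Big\{\alpha_{i_j},\sum_{u\in S_j\setminus\{i_1,\dots,i_{j-1}\}}\beta_{u,i_j,S_j}\Big\}.
\label{eq:cap}
\end{equation}
The outer minimum is over all sequences of distinct indices $i_1,\dots,i_k$ and all surviving sets $S_j$ of $U_{i_j}$. By the cut-set bound, no code stores more than $\C$ packets. The model of \cite{bg14} has a common download $\beta_{u,i,S}=\beta$. The homogeneous model has in addition $\alpha_i=\alpha$, with every set of $d$ other nodes a surviving set.

\begin{example}
The $(6,2)$ system of \cite{bg14} has $\beta=1$. Its storage sizes and its repair degrees are both $2,2,2,3,2,2$, and $\C=3$. The $(7,4)$ system of \cite{bg14} has repair degrees $4,4,5,5,5,6,6$. In both systems every surviving set has at least $k$ nodes.
\label{ex:bg}
\end{example}

Under functional repair the coding coefficients change, and they must be recorded somewhere. We include this record in the definition so that its size can be bounded.

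\begin{definition}[Code]
A code consists of deterministic algorithms for encoding, repair and decoding, together with a public \emph{table} that does not depend on the contents of the file. A repair request names $i$, $S$ and the numbers $\beta_{u,i,S}$. The table and the request determine the map applied by each helper to its own data, the map applied by the newcomer to the messages, and the next table. The code has \emph{lifetime} $T$ if, after every sequence of at most $T$ repairs, the decoder recovers every file from the table and any $k$ nodes. It has \emph{unbounded lifetime} if this holds for all $T$.
\end{definition}

A large file can be cut into many blocks that share one table. The algorithms are not given the list of all surviving sets, which may be exponentially long. They are given a target file size $B\le\C$, and they never evaluate (\ref{eq:cap}).

We may replace every $\alpha_i$ and $\beta_{u,i,S}$ by its minimum with $B$. Each summand of (\ref{eq:cap}) then either keeps its value or is still at least $B$, so $B\le\C$ remains true. We make this replacement throughout.

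An \emph{instance} is a node during the period between its creation and its failure. There are $n$ \emph{initial} instances, and each repair creates one \emph{repaired} instance. An instance that has not yet failed is \emph{alive}.

\begin{definition}[Information Flow Graph]
The information flow graph of a finite sequence of repairs has a source $\sigma$ and two vertices $\In_v,\Out_v$ for each instance $v$. If $v$ is an instance of $U_i$, there is a link $\In_v\to\Out_v$ of capacity $\alpha_i$. If $v$ is initial, there is a link $\sigma\to\In_v$ of capacity $B$. Otherwise each helper instance $u$ of $v$ has a link $\Out_u\to\In_v$, whose capacity is the number of packets that it sends.
\end{definition}

\section{Main Results}
Our main result is the following. All codes below are linear over the stated field, and all implied constants are absolute.

\begin{theorem}
Consider an $(n,k)$ heterogeneous DSS in which every surviving set has at least $k$ nodes. Let $B\le\C$ be a positive integer and let $0<\eps<1$. There is an explicit code of unbounded lifetime such that
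\begin{enumerate}
\item the file has size at least $(1-\eps)B$ packets;
\item a packet consists of $O(B^2d^2\eps^{-6})$ symbols of $\F_{2^m}$, where $m=O(n\log(2B/\eps))$;
\item the length of the table and the time for set-up, for encoding, for each repair and for each decoding are polynomial in $n$, $B$ and $1/\eps$, however many repairs have taken place.
\end{enumerate}
If only lifetime $T$ is required, one can take $m=O(\log((n+T)B/\eps))$.
\label{thm:main}
\end{theorem}

In the model of \cite{bg14} the dependence on $B$ can be removed, and the parameters need not be integers.

\begin{corollary}
Suppose that every surviving set has at least $k$ nodes and that all helpers send the same amount $\beta$. Let $\alpha_i\ge0$, $\beta>0$ and $0<B\le\C$ be rational, and let $0<\eps<1$. For a suitable unit of data there is an explicit code of unbounded lifetime with storage at most $\alpha_i$, downloads at most $\beta$ and file size at least $(1-\eps)B$. After the parameters have been rounded once, all lengths in bits and all running times are polynomial in $n$ and $1/\eps$.
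\label{cor:curve}
\end{corollary}

This applies to every rational point of the tradeoff curve of such a system, including its minimum storage and minimum bandwidth ends. It covers the homogeneous curve for all $k\le d<n$.

The first ingredient of the construction needs no assumption on the helpers. It gives a deterministic substitute for random linear network coding on any acyclic network.

\begin{theorem}
Let $N,E,B$ be positive integers and let $0<\eps<1$. Consider an acyclic network with source $\sigma$, at most $N$ vertices, and at most $E$ consecutively numbered links of integer capacity. There is an explicit network code such that
\begin{enumerate}
\item the operation at a vertex depends only on $N,E,B,\eps$ and on the numbers and capacities of its own links;
\item the file has size at least $(1-\eps)B$ packets, and a packet consists of $O(BNE^2\eps^{-3})$ symbols of $\F_{2^m}$, where $m=O(\log(2EB/\eps))$;
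\item a decoder who knows the network recovers the file from the data received by any set of vertices whose min-cut from $\sigma$ is at least $B$.
\end{enumerate}
All algorithms are deterministic and take time polynomial in $N$, $E$, $B$ and $1/\eps$.
\label{thm:net}
\end{theorem}

\begin{corollary}
Consider an $(n,k)$ heterogeneous DSS with arbitrary surviving sets. Let $B\le\C$ and $T$ be positive integers and let $0<\eps<1$. There is an explicit code of lifetime $T$ storing at least $(1-\eps)B$ packets. Its packet length, table length and running times are polynomial in $n$, $B$, $T$ and $1/\eps$.
\label{cor:finite}
\end{corollary}

\section{Proof of Theorem \ref{thm:net}}
Write $\F=\F_{2^m}$. This field can be constructed deterministically in time polynomial in $m$ \cite{shoup}. We identify the integers $0,\dots,2^m-1$ with the elements of $\F$ through their binary expansions.

\subsection{Interpolation with Delays}
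We shall replace each link by a bundle of parallel \emph{edges}, each carrying one symbol. Consider therefore a finite acyclic multigraph with a source $\sigma$. Give every edge $e$ a \emph{point} $\xi_e\in\F$ and an integer \emph{delay} $w_e\ge0$. Edges with the same head must have distinct points.

Let $f\in\F[z][X]$ have degree less than $K$ in $X$, and put $P_\sigma=f$. If a vertex $y\ne\sigma$ has $D_y$ incoming edges, let $P_y\in\F[z][X]$ be the unique polynomial of degree less than $D_y$ in $X$ such that
\begin{equation}
P_y(\xi_e)=z^{w_e}P_x(\xi_e)\quad\text{for every edge }e:x\to y.
\label{eq:rule}
\end{equation}
If $D_y=0$, then $P_y=0$. The Lagrange basis polynomials lie in $\F[X]$. Hence $f\mapsto P_y$ is $\F[z]$-linear, and the rule (\ref{eq:rule}) can be carried out modulo any power of $z$.

The \emph{order} $p(y)$ of a vertex is the exponent of the largest power of $z$ dividing $P_y$, with $p(y)=\infty$ if $P_y=0$. When $p(y)$ is finite, let $\bar P_y\in\F[X]$ be the coefficient of $z^{p(y)}$ in $P_y$. This is a nonzero polynomial. We call an edge $e:x\to y$
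\begin{itemize}
\item \emph{saturated} if $p(y)>p(x)+w_e$,
\item \emph{slack} if $p(y)<p(x)+w_e$, and
\item \emph{tight} otherwise.
\end{itemize}
Let $t(y)$ be the number of tight edges entering $y$. If $p(y)$ is finite, then a bundle of parallel edges into $y$ with distinct delays contains at most one tight edge.

\begin{lemma}
Let $e:x\to y$ be an edge. If $e$ is saturated, then $\bar P_x(\xi_e)=0$. If $e$ is slack, then $\bar P_y(\xi_e)=0$.
\label{lem:root}
\end{lemma}
\begin{proof}
In the first case $p(x)$ is finite. The coefficient of $z^{p(x)+w_e}$ in (\ref{eq:rule}) is $0$ on the left and $\bar P_x(\xi_e)$ on the right. In the second case $p(y)$ is finite. The coefficient of $z^{p(y)}$ is $\bar P_y(\xi_e)$ on the left and $0$ on the right.
\end{proof}

The next lemma says that the saturated edges behave almost like a flow of value less than $K$.

\begin{lemma}
Let $Y$ be a set of vertices of finite order with $\sigma\in Y$, such that every saturated edge with head in $Y$ has its tail in $Y$. Let $\mathcal D$ be a set of saturated edges leaving $Y$. Suppose that the edges in $\mathcal D$ and the edges with head in $Y$ have pairwise distinct points. Then
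\begin{equation}
|\mathcal D|\le K-1+\sum_{y\in Y\setminus\{\sigma\}}\big(t(y)-1\big).
\label{eq:count}
\end{equation}
\label{lem:count}
\end{lemma}
\begin{proof}
For $y\in Y$, let $a(y)$ be the number of saturated edges entering $y$. Let $b(y)$ be the number of saturated edges with tail $y$ that either end in $Y$ or belong to $\mathcal D$. By the hypothesis on $Y$,
\[
\sum_{y\in Y}b(y)=\sum_{y\in Y}a(y)+|\mathcal D|.
\]
Let $y\ne\sigma$. Exactly $D_y-a(y)-t(y)$ slack edges enter $y$. By Lemma \ref{lem:root}, their points and the points of the $b(y)$ outgoing edges are roots of $\bar P_y$, and they are distinct. Since $\bar P_y$ is nonzero of degree less than $D_y$,
\[
D_y-a(y)-t(y)+b(y)\le D_y-1.
\]
Thus $b(y)-a(y)\le t(y)-1$. In the same way $b(\sigma)\le K-1$, while $a(\sigma)=0$. Summing over $Y$ gives (\ref{eq:count}).
\end{proof}

Both of our codes use the following format, for integers $L$, $K$ and $M>W$. Let $R=\F[z]/(z^M)$. A packet consists of $L$ elements of $R$, that is, of $LM$ symbols of $\F$. The file is an element of
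\[
\mathcal F=\{f\in\F[z][X]:\ \deg_Xf<K,\ \deg_zf<M-W\}.
\]
Its size, measured in packets, is
\begin{equation}
\frac KL\Big(1-\frac WM\Big).
\label{eq:size}
\end{equation}

\subsection{The Network Code}
\begin{proof}[Proof of Theorem \ref{thm:net}]
Reduce every capacity that exceeds $B$ to $B$. A cut of capacity at least $B$ keeps this property. Put
\begin{gather*}
r=\lceil2/\eps\rceil,\quad L=rE,\quad \Delta=BL,\quad K=\Delta-E,\\
W=(N+1)\Delta,\quad M=rW.
\end{gather*}
Take the least $m$ with $2^m\ge E\Delta$. Replace link number $\ell\in\{0,\dots,E-1\}$, of capacity $c$, by $cL$ edges with delays $0,\dots,cL-1$. Give the edge of delay $w$ the point $\ell\Delta+w$. All points are distinct, and all delays are less than $\Delta$.

An edge $e:x\to y$ carries $z^{w_e}P_x(\xi_e)\bmod z^M$, and $y$ finds $P_y\bmod z^M$ by interpolation. This respects the capacities. By (\ref{eq:size}) the file has at least $B(1-1/r)^2\ge(1-\eps)B$ packets, and $LM=O(BNE^2\eps^{-3})$.

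Let $A$ be a set of vertices, not containing $\sigma$, whose min-cut from $\sigma$ is at least $B$. Suppose that some nonzero $f\in\mathcal F$ has $P_y\equiv0\pmod{z^M}$ for all $y\in A$. Its order is less than $M-W$. After dividing $f$ by a power of $z$, we have $p(\sigma)=0$ and $p(y)\ge W$ for all $y\in A$.

One of the $N$ intervals $[j\Delta,(j+1)\Delta)$ with $1\le j\le N$ contains the order of no vertex. For this $j$ let
\[
Y=\{y:p(y)<j\Delta\},\qquad Z=\{y:p(y)\ge(j+1)\Delta\}.
\]
These sets partition the vertices, with $\sigma\in Y$ and $A\subseteq Z$. So the set $\mathcal D$ of edges from $Y$ to $Z$ has at least $BL$ elements. All of them are saturated, because delays are less than $\Delta$. The tail of a saturated edge has smaller order than its head, so Lemma \ref{lem:count} applies. Each link contributes at most one tight edge to (\ref{eq:count}). Hence
\[
BL\le|\mathcal D|\le K-1+E=BL-1,
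\]
a contradiction. The $\F$-linear map from $\mathcal F$ to the data at $A$ is therefore injective. The decoder computes its matrix and inverts it by Gaussian elimination.
\end{proof}

\subsection{Application to Storage}
We need the min-cut bound of \cite{bg14,bg15}. We include the standard proof, since we use the bound for arbitrary repair sequences.

\begin{lemma}
Let $B\le\C$. Let $Z$ be a set of vertices of an information flow graph with $\sigma\notin Z$. If $Z$ contains the $\Out$ vertices of instances of $k$ different nodes, then the links entering $Z$ have total capacity at least $B$.
\label{lem:cut}
\end{lemma}
\begin{proof}
This is clear if $\In_v\in Z$ for an initial instance $v$, so assume otherwise. Order the instances by time of creation, with the initial ones first in any order. For each node that has an instance $v$ with $\Out_v\in Z$, take the earliest such instance. Let $v_1,\dots,v_k$ be the first $k$ of these, belonging to $U_{i_1},\dots,U_{i_k}$.

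If $\In_{v_j}\notin Z$, a link of capacity $\alpha_{i_j}$ enters $Z$ at $\Out_{v_j}$. Otherwise $v_j$ was repaired from a surviving set $S_j$. A helper instance $u$ of $v_j$ is older than $v_j$. So if $\Out_u\in Z$, then $u$ belongs to one of $U_{i_1},\dots,U_{i_{j-1}}$. The links from all other helpers enter $Z$ at $\In_{v_j}$.

In either case $v_j$ contributes at least the $j$th summand of (\ref{eq:cap}), where $S_j$ is chosen arbitrarily in the first case. Different $j$ use different links, so the total is at least $\C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Apply Theorem \ref{thm:net} to the information flow graph, with $N=2(n+T)+1$ and $E=2n+(d+1)T$. Number the links as they are created. An instance $v$ stores $P_{\Out_v}\bmod z^M$. The message on a link depends only on the polynomial at its tail and on the number and capacity of the link. Thus no knowledge of future repairs is needed. The table is the list of past requests. By Lemma \ref{lem:cut}, any $k$ alive instances can decode.
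\end{proof}

\section{Proof of Theorem \ref{thm:main}}
Three quantities in Section IV grow with the number of repairs: the loss in (\ref{eq:count}), the margin $W$, and the number of points. We now bound all three. Put
\begin{equation}
\begin{gathered}
r=\lceil3/\eps\rceil,\quad s=rd,\quad L=rs,\quad h=rB,\\
\Delta=BL,\quad K=(L-2s)B,\\
W=2h\Delta,\quad M=rW.
\end{gathered}
\label{eq:par}
\end{equation}
Since $r\ge4$, we have $0<K<hs$ and $2s\le\Delta$. Packets and files have the format of Section IV-A. By (\ref{eq:size}) the file has $B(1-2/r)(1-1/r)\ge(1-\eps)B$ packets. A packet has $LM=2r^6d^2B^2$ symbols of $\F$.

\subsection{Labels}
At a given time, the \emph{depth} of an instance $v$ is the least $j$ for which there is a chain $v_0,\dots,v_j=v$ with $v_0$ alive and each $v_{i+1}$ a helper of $v_i$. The depth is infinite if there is no such chain. There may be exponentially many instances of depth at most $h$, so we cannot keep a list of them. We can nevertheless keep their labels distinct.

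\begin{lemma}
There is a deterministic online algorithm, with $O(n^2+n\log(h+2))$ bits of state and polynomial time per repair, that gives each repaired instance a label in $\{0,\dots,h+1\}^n$ with the following property. At every time, distinct repaired instances of depth at most $h$ have distinct labels.
\label{lem:clock}
\end{lemma}
\begin{proof}
We divide the sequence of repairs into nested intervals, called epochs. The whole sequence is the only epoch of level $n$. For $i=n,\dots,2$, cut each epoch of level $i$ from left to right into epochs of level $i-1$, extending each piece for as long as it contains failures of at most $i-1$ different nodes. Cut each epoch of level $1$ into single repairs, which are the epochs of level $0$. Thus for $i\ge1$ at most $i$ different nodes fail in an epoch of level $i$.

The label of a repair, and of the instance that it creates, is $(c_1,\dots,c_n)$. Here $c_i$ is the position of its epoch of level $i-1$ within its epoch of level $i$, counted from $0$ and reduced modulo $h+2$.

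To compute labels online, store the last label and, for $1\le i<n$, the set $A_i$ of nodes that have failed in the current epoch of level $i$. The first repair gets the zero label, and every $A_i$ then consists of its failed node. When a node $x$ fails later, let $i^*$ be the largest $i$ with $|A_i\cup\{x\}|>i$, or $0$ if there is none. Increase $c_{i^*+1}$ by one modulo $h+2$. For $i\le i^*$ set $c_i=0$ and $A_i=\{x\}$. For $i>i^*$ add $x$ to $A_i$.

Now fix a time, and let $u\ne v$ be repaired instances of depth at most $h$. Let $J$ be the epoch of lowest level in which both were created, and let $i\ge1$ be its level. Let $J_1,\dots,J_g$ be its pieces of level $i-1$ up to the present time. Then $u$ and $v$ were created in different pieces.

Suppose that $j\le g-2$. The piece $J_{j+1}$ and the first repair of $J_{j+2}$ together contain failures of $i$ different nodes. For $i\ge2$ this holds because $J_{j+1}$ could not be extended, and for $i=1$ it is trivial. These are all the nodes that fail in $J$. Hence an instance created in $J_j$ is replaced no later than the first repair of $J_{j+2}$. It is not alive. Since no node helps in its own repair, it can have helped only instances created in $J_j$ or $J_{j+1}$.

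It follows, by backward induction on the time of creation, that an instance created in any piece $J_j$ has depth at least $g-j-1$. So $u$ and $v$ were both created in the last $h+2$ pieces of $J$. Their labels therefore differ in the coordinate $c_i$.
\end{proof}

Give the initial instances $n$ further labels, one each. Number all labels from $0$ to $Q-1$, where $Q=n+(h+2)^n$. Take the least $m$ with
\[
2^m\ge Q(d+1)\Delta.
\]
Then $m=O(n\log(2B/\eps))$. For lifetime $T$ we may use serial numbers as labels instead. In that case $Q=n+T$ and $m=O(\log((n+T)B/\eps))$.

\subsection{The Polynomials}
We turn the information flow graph into a multigraph as follows.
\begin{enumerate}
\item A link $\In_v\to\Out_v$ of capacity $c$ becomes $cL$ edges with delays $0,\dots,cL-1$.
\item A link $\Out_u\to\In_v$ of capacity $c\ge1$ becomes $cL-s$ edges with delays $s,\dots,cL-1$.
\item For an initial instance $v$, the link $\sigma\to\In_v$ becomes $\Delta$ edges with delays $0,\dots,\Delta-1$.
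\item For a repaired instance $v$, we add $s$ edges $\sigma\to\In_v$ with delays $0,\dots,s-1$.
\end{enumerate}
The edges of the fourth kind do not exist in the storage system. Section V-D shows how the helpers simulate them.

All delays are less than $\Delta$. A link of capacity $c$ has become at least $c(L-s)$ edges. Exactly $s$ of the edges entering $\In_v$ have delay less than $s$, and they all come from $\sigma$. We call them the \emph{fresh} edges of $v$.

An instance $v$ \emph{owns} the edges with head $\In_v$ or $\Out_v$. There are at most $(d+1)\Delta$ of them. List them in a fixed order, starting from $0$. If $v$ has label number $\ell$, give its $j$th edge the point $\ell(d+1)\Delta+j$. The edges owned by one instance have distinct points, so (\ref{eq:rule}) defines all the polynomials $P_y$. By Lemma \ref{lem:clock}, we have at every time:
\begin{quote}
$(\ast)$ The edges owned by instances of depth at most $h$ have pairwise distinct points.
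\end{quote}

\subsection{Reconstruction}
The next lemma is the main step. Its bound does not depend on the number of repairs.

\begin{lemma}
Fix any finite sequence of repairs, and let $A$ be a set of $k$ alive instances. For every nonzero $f\in\F[z][X]$ with $\deg_Xf<K$ there is $v\in A$ with
\[
p(\Out_v)<p(\sigma)+W.
\]
\label{lem:key}
\end{lemma}
\begin{proof}
By $\F[z]$-linearity we may assume that $p(\sigma)=0$. Suppose that $p(\Out_v)\ge W$ for all $v\in A$. Call an instance $v$ \emph{weak} if $p(\In_v)\ge s$, and \emph{strong} otherwise.

\emph{Step 1: few weak instances matter.} The $s$ fresh edges of a weak instance are saturated. By Lemma \ref{lem:root} their points are roots of $\bar P_\sigma$, which has degree less than $K<hs$. By $(\ast)$, there are fewer than $h$ weak instances of depth at most $h$.

Call $v$ \emph{relevant} if there is a chain $v_0,\dots,v_j=v$ with $j\ge0$ such that $v_0\in A$, each $v_{i+1}$ is a helper of $v_i$, and $v_0,\dots,v_{j-1}$ are weak. The members of a chain are distinct. If $j\ge h$, then $v_0,\dots,v_{h-1}$ would be $h$ weak instances of depth at most $h$. Hence all relevant instances have depth less than $h$, and fewer than $h$ of them are weak. By definition, every helper of a weak relevant instance is relevant.

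Let $H$ consist of $\sigma$ and the vertices of the relevant instances. By $(\ast)$, the edges with head in $H$ have distinct points.

\emph{Step 2: strong instances.} Let $v$ be strong. Every edge into $\In_v$ that is not fresh has delay at least $s>p(\In_v)$, so it is slack. Writing $D=D_{\In_v}$, these edges supply $D-s$ roots of $\bar P_{\In_v}$. This polynomial has at most $s-1$ other roots.

If $v$ stores at least one packet, consider the $s$ edges $\In_v\to\Out_v$ with delays $0,\dots,s-1$. Their points differ from one another and from the points of the edges into $\In_v$. By Lemma \ref{lem:root}, one of them is not saturated. Hence
\[
p(\Out_v)\le p(\In_v)+s-1<2s\le\Delta.
\]
If $v$ stores nothing, then $p(\Out_v)=\infty$. In either case, no vertex of a strong instance has a finite order that is $\Delta$ or more.

\emph{Step 3: a saturated cut.} By Steps 1 and 2, at most $2h-2$ vertices of $H$ have a finite order that is $\Delta$ or more. So one of the intervals $[j\Delta,(j+1)\Delta)$ with $1\le j\le2h-1$ contains the order of no vertex of $H$. For this $j$, partition $H$ into
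\begin{align*}
Y&=\{y\in H:p(y)<j\Delta\},\\
Z&=\{y\in H:p(y)\ge(j+1)\Delta\}.
\end{align*}
Then $\sigma\in Y$. Also $\Out_v\in Z$ for all $v\in A$, since $(j+1)\Delta\le W$.

Let $\mathcal D$ be the set of all edges of the whole multigraph that enter $Z$ from outside $Z$. By Lemma \ref{lem:cut},
\begin{equation}
|\mathcal D|\ge(L-s)B.
\label{eq:lower}
\end{equation}
Every edge with head in $H$ has its tail in $H$, except possibly an edge from a helper into $\In_v$ with $v$ strong. Such an exceptional edge is slack, and its head lies in $Y$. This has two consequences. First, every edge of $\mathcal D$ starts in $Y$, and it is saturated because its delay is less than $\Delta$. Second, a saturated edge with head in $Y$ has its tail in $H$. That tail has smaller order than the head, so it lies in $Y$. Thus Lemma \ref{lem:count} applies.

\emph{Step 4: counting tight edges.} Let $y\in Y\setminus\{\sigma\}$. If $y$ is an $\Out$ vertex, or the $\In$ vertex of an initial instance, then only one bundle enters $y$, so $t(y)\le1$. If $y=\In_v$ with $v$ strong, only fresh edges can be tight, so again $t(y)\le1$. In the remaining case $y=\In_v$ for a weak repaired instance $v$. Its fresh edges are saturated and it has at most $d$ helpers, so $t(y)\le d$. This case occurs fewer than $h$ times. By (\ref{eq:count}) and (\ref{eq:par}),
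\[
|\mathcal D|\le K-1+h(d-1)<(L-2s)B+sB=(L-s)B.
\]
This contradicts (\ref{eq:lower}).
\end{proof}

For an instance $v$, define the $\F$-linear map $G_v$ on $\mathcal F$ by
\[
G_vf=P_{\Out_v}\bmod z^M.
\]
A nonzero $f\in\mathcal F$ has $p(\sigma)<M-W$. By Lemma \ref{lem:key}, for every set $A$ of $k$ alive instances,
\begin{equation}
f\mapsto(G_vf)_{v\in A}\ \text{ is injective on }\mathcal F.
\label{eq:inj}
\end{equation}

\subsection{The Algorithms}
We maintain the invariant that every alive instance $v$ stores $G_vf$. For an instance of $U_i$ this consists of $\alpha_iL$ coefficients in $R$, that is, of $\alpha_i$ packets. The table holds the matrices over $\F$ of the $n$ current maps $G_v$ and the state of the labelling algorithm.

\emph{Encoding.} The encoder knows $f$ and computes the initial contents from (\ref{eq:rule}).

\emph{Repair.} Suppose that a new instance $v$ is to be created from a surviving set $S$. Compute the label of $v$, and hence the points of its edges. Let $\Phi:\mathcal F\to R^s$ be the $\F$-linear map that lists $z^{w_e}f(\xi_e)\bmod z^M$ over the fresh edges $e$ of $v$.

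Since $|S|\ge k$, we can let $A$ consist of the first $k$ helper instances. Apply (\ref{eq:inj}) at the time just before this failure. Gaussian elimination on the table then gives $\F$-linear maps $\Psi_u$ $(u\in A)$, with values in $R^s$, such that
\begin{equation}
\sum_{u\in A}\Psi_uG_u=\Phi.
\label{eq:share}
\end{equation}
The repair has three steps.
\begin{enumerate}
\item Every helper $u$ sends $z^{w_e}P_{\Out_u}(\xi_e)\bmod z^M$ for each edge $e:\Out_u\to\In_v$.
\item Every helper $u\in A$ also sends $\Psi_u(G_uf)$. The newcomer adds these vectors and obtains $\Phi f$, by (\ref{eq:share}).
\item The newcomer now has the symbols on all edges entering $\In_v$. It computes $P_{\In_v}$ and then $P_{\Out_v}$ modulo $z^M$, and keeps only the latter.
\end{enumerate}
A helper whose link has capacity $c$ sends at most $(cL-s)+s=cL$ elements of $R$. This is $c$ packets, as allowed. The invariant is preserved. The matrix of $G_v$ is obtained by applying the same linear operations to the columns of the helpers' matrices, and it replaces the matrix of the failed instance.

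\emph{Decoding.} By (\ref{eq:inj}), a collector recovers $f$ from any $k$ nodes by Gaussian elimination.

Every matrix used here has at most $(n+1)\Delta M$ rows and columns. This number and $m$ are polynomial in $n$, $B$ and $1/\eps$. Neither depends on the number of repairs. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Analysis of the Tradeoff Curve}
\begin{proof}[Proof of Corollary \ref{cor:curve}]
Let $\rho=\lceil2/\eps\rceil$, and let one packet represent the amount $\delta=B/(\rho kd)$ of data. Put
\[
\alpha_i'=\lfloor\alpha_i/\delta\rfloor,\qquad\beta'=\lfloor\beta/\delta\rfloor.
\]
Formula (\ref{eq:cap}) gives $B\le kd\beta$, so $\beta'\ge\rho\ge1$. Rounding lowers each of the $k$ summands of (\ref{eq:cap}) by at most $d$ packets. Hence the rounded system has capacity at least
\[
B'=B/\delta-kd=(\rho-1)kd.
\]
Apply Theorem \ref{thm:main} to it with $B'$ and $\eps/2$. The resulting file has size at least
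\[
(1-\eps/2)B'\delta=(1-\eps/2)(1-1/\rho)B\ge(1-\eps)B.
\]
Since $B'=O(n^2/\eps)$, all resources are polynomial in $n$ and $1/\eps$.
\end{proof}

\begin{remark}
The corner points of the homogeneous curve need no rounding. They have $\beta=1$, an integer $\alpha$ between $d-k+1$ and $d$, and $\C\le kd$. At these points Theorem \ref{thm:main} gives packets of $O(k^2d^4\eps^{-6})$ field symbols. The number $n$ affects the packet only through the size of the field.
\end{remark}

\begin{example}
Take the $(6,2)$ system of Example \ref{ex:bg}, with $B=d=3$. Then $s=3r$, $L=3r^2$ and $K=9r^2-18r$. Suppose that $U_1$ is repaired from its surviving set $\{U_4,U_6\}$. Each helper sends $3r^2-3r$ delayed evaluations of its own polynomial and $3r$ additive shares of evaluations of the file. Together these make one packet. The newcomer stores $6r^2$ elements of $R$, which make two packets. The file has $3(1-2/r)(1-1/r)$ packets, and this tends to the capacity $3$.
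\end{example}

\begin{remark}
The assumption $|S|\ge k$ was used only to obtain (\ref{eq:share}). Suppose that $k<n$ and that the model is relaxed, so that a newcomer with fewer than $k$ helpers may also fetch an $\eps/3$ fraction of one packet from each of $k-|S|$ further nodes. Since $s/L\le\eps/3$, these nodes can supply the missing shares. The proof of Theorem \ref{thm:main} then gives unbounded lifetime for arbitrary surviving sets.
\end{remark}

\section{Conclusion}
For heterogeneous DSS whose repairs use at least $k$ helpers, we constructed deterministic functional-repair codes that come within a factor $1-\eps$ of capacity, use polynomial resources and survive every sequence of repairs. For such systems this answers the request of \cite{bg14} for efficient codes up to the factor $1-\eps$, along the whole tradeoff curve. The polynomials involved are large, and we do not claim that the codes are practical as they stand. Two questions remain open. The first is whether capacity can be met exactly with the same efficiency. The second is whether unbounded lifetime is possible with polynomial resources when surviving sets have fewer than $k$ nodes and no other node may be contacted.

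\end{document}
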